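# Finite-Sample Critical Values for Likelihood Ratio Tests in Two-way ANOVA under Heteroscedasticity

Claude

*Autonomous unpublished manuscript*

**Abstract.** The likelihood ratio test (LRT) of a linear hypothesis against the unrestricted alternative is studied for independent normal cells with unknown, unequal variances. Its exact critical value at level $\alpha\le 1/2$ is determined when every cell has at least $C_0\alpha^{-3/2}$ observations. The constant $C_0$ is not evaluated, but it depends neither on the hypothesis, nor on the number of cells, nor on their imbalance. For interaction in a two-way layout, the critical value is a quantile of a product of powers of independent beta variables, one for each cell outside a maximum spanning tree. Two further results cover small cells and all levels. With at least four observations per cell, replacing each weight $n_i$ in the statistic by $n_i-3$ makes its null distribution stochastically smaller than Wilks' chi-square law, for all variances. With at least three observations per cell, an explicit directional test has size exactly $\alpha$.

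## 1 Introduction

In factorial experiments the error variance often changes from cell to cell. The null distributions of the usual statistics then depend on the unknown variances. The size of a test is a supremum over all of them, and cannot be read from simulations at selected configurations.

For the two-way layout, Ananda and Weerahandi (1997) used generalized $p$-values, Zhang (2012) used approximate degrees of freedom, and Xu *et al.* (2013) used a parametric bootstrap. Mondal and Kumar (2026) developed the LRT. They defined its critical value by the size condition and, having no analytical form for it, used bootstrap and chi-square approximations.

Finite-sample bounds are known mainly for Wald-type statistics and a single contrast. Hsu (1938) and Mickey and Brown (1966) showed that the least favourable law of the Behrens–Fisher statistic is the Student law of the smaller sample. Eaton and Olshen (1972) and Qiu and Zhang (2017) extended this to two multivariate samples with proportional covariances. Wang and Liu (2026) studied the optimality of Hsu's rule. Exact tests can be built by pairing observations (Scheffé, 1943; Anderson, 1963), but they depend on the pairing and need more observations per cell than there are constraints. Belloni and Didier (2008) examined the two-sample LRT numerically. We know of no published determination of the size of the LRT in a heteroscedastic factorial design.

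Let $Y_{ijk}\sim N(\mu_{ij},\sigma_{ij}^2)$ be independent, with $i\le a$, $j\le b$, $k\le n_{ij}$. Let $\lambda_{AB}$ be the likelihood ratio for the hypothesis $H_{0AB}$ of no interaction. The size condition of Mondal and Kumar (2026) is
$$\sup_{H_{0AB}}\Pr(\lambda_{AB}<c_{AB})=\alpha. \tag{1}$$
We solve (1), and its analogue for every linear hypothesis, when $\alpha\le1/2$ and all cell sizes exceed a number depending only on $\alpha$. For smaller cells we give a finite-sample Wilks bound (four observations per cell) and a test of exact size (three per cell). None of these results restricts the number of cells.

Section 2 states the theorems. Section 3 applies them to the two-way layout, and Section 4 discusses size values and robustness. Section 5 records what remains open. The proofs are in the Appendix.

## 2 Testing a Linear Hypothesis on the Cell Means

### 2.1 The likelihood ratio test

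Number the cells $i=1,\dots,N$. Let $Y_{il}\sim N(\mu_i,\sigma_i^2)$, $l\le n_i$, be independent, and let $n_*=\min_i n_i\ge2$. We test $H_0:\mu\in L$ against $\mu\notin L$, where $L\subset\mathbb R^N$ is a subspace of codimension $q\ge1$. Define
$$\rho_i(\mu)=\frac{\sqrt{n_i}\,(\bar Y_i-\mu_i)}{\{\sum_l(Y_{il}-\mu_i)^2\}^{1/2}}.$$
Maximizing the likelihood over the variances gives
$$\Lambda=-2\log\lambda=\min_{\mu\in L}\Big[-\sum_i n_i\log\{1-\rho_i(\mu)^2\}\Big].$$
The minimum is global. A merely local minimum gives a larger statistic, to which our upper bounds need not apply. The exact critical value is
$$d_\alpha=\inf\Big\{c:\ \sup_{H_0}\Pr(\Lambda>c)\le\alpha\Big\}.$$

Call a set $\mathcal B$ of $q$ cells a *basis* if every vector of $L$ is determined by its coordinates outside $\mathcal B$. Let $\mathcal B^*$ be a basis minimizing $\sum_{i\in\mathcal B}n_i$. Put
$$T_n=-n\log \operatorname{Beta}\Big(\frac{n-1}2,\frac12\Big),\qquad T^*=\sum_{i\in\mathcal B^*}T_{n_i},$$
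with independent summands, and define $c^*_\alpha$ by $\Pr(T^*>c_\alpha^*)=\alpha$.

**Proposition 1.** *For every $c$, $\sup_{H_0}\Pr(\Lambda>c)\ge\Pr(T^*>c)$. In particular $d_\alpha\ge c^*_\alpha$.*

The law of $T^*$ arises when the variances outside $\mathcal B^*$ tend to zero.

### 2.2 The exact critical value

**Theorem 1.** *There is an absolute constant $C_0$ with the following property. If $0<\alpha\le1/2$ and $n_*\ge C_0\alpha^{-3/2}$, then for every $N$ and $L$,*
$$\sup_{H_0}\Pr(\Lambda>c^*_\alpha)=\alpha,\qquad d_\alpha=c^*_\alpha.$$

A Bartlett expansion (Lawley, 1956) suggests this conclusion but does not prove it. Its remainder depends on $N$, and its leading term gives no margin near the least favourable variances. Our proof uses an identity whose remainder is a small multiple of that margin, uniformly over all designs and variances.

### 2.3 A chi-square bound for small cells

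Define
$$\widetilde\Lambda=\min_{\mu\in L}\Big[-\sum_i (n_i-3)\log\{1-\rho_i(\mu)^2\}\Big].$$
Reduced weights go back to Bartlett (1936) and Neyman and Scott (1948), who used $n_i-2$ for estimating a common mean.

**Theorem 2.** *If $n_*\ge4$, then under $H_0$, for all variances and all $c$,*
$$\Pr(\widetilde\Lambda>c)\le\Pr(\chi^2_q>c).$$
*Consequently $\Lambda$ is stochastically smaller than $\{n_*/(n_*-3)\}\chi^2_q$.*

### 2.4 A directional test of exact size

Let $G(\rho)=\prod_i(1-\rho_i^2)^{(n_i-3)/2}$ on $(-1,1)^N$, and let $G=0$ elsewhere. Put $\pi(0)=1$ and
$$\pi(\rho)=\frac{\int_1^\infty t^{q-1}G(t\rho)\,dt}{\int_0^\infty t^{q-1}G(t\rho)\,dt},\qquad \hat\pi=\sup_{\mu\in L}\pi\{\rho(\mu)\}.$$

**Theorem 3.** *If $n_*\ge3$, then $\sup_{H_0}\Pr(\hat\pi\le\alpha)=\alpha$ for every $\alpha\in(0,1)$.*

Such ratios of integrals are the directional $p$-values of Fraser and Massam (1985) and Davison *et al.* (2014). Their usual version is only approximate under unequal variances (Huang *et al.*, 2024).

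For fixed $N$, if $n_*\to\infty$ and $\sum n_i\rho_i^2\to z>0$, then $\pi(\rho)\to\Pr(\chi_q^2>z)$ by dominated convergence. Thus $\pi$ is a finite-sample version of the chi-square tail.

## 3 Testing for Interaction, Simple and Treatment Effects

### 3.1 Interaction effects

Here $q=(a-1)(b-1)$. Regard cell $(i,j)$ as an edge of weight $n_{ij}$ joining row $i$ to column $j$. An additive table is determined by $a+b-1$ of its cells exactly when they form a spanning tree. Hence $\mathcal B^*$ is the complement of a spanning tree $\mathcal T$ of maximum weight.

Under the conditions of Theorem 1, equation (1) is therefore solved by the lower $\alpha$-quantile of
$$\prod_{(i,j)\notin\mathcal T}Z_{ij}^{\,n_{ij}/2},\qquad Z_{ij}\sim\operatorname{Beta}\Big(\frac{n_{ij}-1}2,\frac12\Big)\ \text{independent}.$$
For a $2\times2$ layout this gives the analogue of Hsu's rule,
$$c^*_\alpha=n_*\log\{1+t^2_{n_*-1,\alpha/2}/(n_*-1)\}.$$

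### 3.2 Simple effects

For the hypothesis that $\mu_{ij}$ does not depend on $i$, we have $q=(a-1)b$. The set $\mathcal B^*$ consists of all cells except one largest cell in each column.

### 3.3 Treatment effects

For equality of the row averages, $q=a-1$. To obtain $\mathcal B^*$, take a smallest cell from each row and discard the largest of these. The three theorems apply whether or not interaction is present.

The statistic $\lambda_A$ of Mondal and Kumar (2026) is different, because it uses the additive model as the alternative. It is not covered here.

## 4 Size Values and Robustness

Write $\le_{st}$ for the stochastic order. The bounds
$$\frac n{n-1}\chi_1^2\le_{st}T_n\le_{st}\frac n{n-3/2}\chi_1^2$$
are due to Wallace (1959), and also follow from (A.4) below. They have the following consequences.

(i) The asymptotic LRT, which rejects when $\Lambda>\chi^2_{q,\alpha}$, always has size greater than $\alpha$.

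(ii) In a balanced design with $n\ge4$, its size lies between $\Pr\{\chi_q^2>(1-1/n)\chi^2_{q,\alpha}\}$ and $\Pr\{\chi_q^2>(1-3/n)\chi^2_{q,\alpha}\}$. Along a sequence of such designs, the size tends to $\alpha$ if and only if $q/n^2\to0$.

(iii) For $n_*\ge4$ we have $c_\alpha^*\le d_\alpha\le n_*\chi^2_{q,\alpha}/(n_*-3)$. Under the conditions of Theorem 1, the number $3$ can be replaced by $3/2$.

For a $2\times2$ layout and $\alpha=0.05$, the chi-square point is $3.84$ and the bounds in (iii) are as follows.

| $n_*$ | 5 | 10 | 20 | 50 |
|---|---|---|---|---|
| $c^*_\alpha$ | 5.37 | 4.50 | 4.15 | 3.96 |
| $n_*\chi^2_{1,\alpha}/(n_*-3)$ | 9.60 | 5.49 | 4.52 | 4.09 |

All our upper bounds are proved conditionally on the lengths of the error vectors of the cells. They remain true when these vectors are independent and spherically symmetric, with no atom at zero.

## 5 Conclusion

For every linear hypothesis tested against the unrestricted alternative, the LRT has an explicit exact critical value when $\alpha\le1/2$ and $n_*\ge C_0\alpha^{-3/2}$. The proof would give a large $C_0$, so for small experiments the usable guarantees are Theorems 2 and 3. We expect that $d_\alpha=c^*_\alpha$ for all cell sizes and levels, but have not proved it. The size of the LRT for main effects within the additive model is also not determined here.

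## Appendix

The two-way structure plays no role below, and the letters $a,b$ are reused.

### A.1 Reduction and proof of Proposition 1

The statistics are invariant under translation of the cell means by $L$, so take the true mean to be zero. Following Bartlett (1936), we condition on $R_i^2=\sum_lY_{il}^2$. The vector with coordinates $x_i=\sqrt{n_i}\,\bar Y_i/R_i$ is independent of $R$ and has density proportional to $G$.

Put $m_i=\sqrt{n_i}\,\mu_i/R_i$. As $\mu$ runs through $L$, the vector $m$ runs through a subspace $L_R$ with the same bases. In each cell,
$$\rho=\frac{x-m}{d(x,m)},\qquad 1-\rho^2=\frac{1-x^2}{d^2(x,m)},\qquad d^2(x,m)=1-2mx+m^2. \tag{A.1}$$

Fix a basis $\mathcal B$. Take $\sigma_i=1$ on $\mathcal B$ and $\sigma_i=\delta$ elsewhere, using the same standardized errors for all $\delta$. Then $x$ does not depend on $\delta$, and
$$L_R=\{m:\ m_{\mathcal B}=\delta A\,m_{\mathcal B^c}\} \tag{A.2}$$
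for a random matrix $A$ that does not depend on $\delta$.

The choice $m_{\mathcal B^c}=x_{\mathcal B^c}$ gives $\limsup_{\delta\to0}\Lambda\le-\sum_{\mathcal B}n_i\log(1-x_i^2)$. The minimizers therefore have bounded $m_{\mathcal B^c}$. Hence their $m_{\mathcal B}$ tends to zero, which gives the reverse inequality. Since $1-x_i^2\sim\operatorname{Beta}((n_i-1)/2,1/2)$, taking $\mathcal B=\mathcal B^*$ proves the proposition. ∎

### A.2 A radial representation

To bound a minimum over $L_R$, we may evaluate the criterion at any point of $L_R$, even one that depends on the true mean. The next lemma chooses a point at which the residuals have a tractable law. Put $\nu_i=n_i-1$. Formulas at $m=0$ are understood by continuity.

**Lemma 1.** *Let $n_*\ge3$ and fix $R$. There are functions $\hat m\in L_R\cap(-1,1)^N$ and $\hat\xi\in L_R^\perp$ of $x$ with the following property. Given $\hat m=m$ and $\hat\xi/|\hat\xi|=\theta$, the length $t=|\hat\xi|$ has density proportional to*
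$$t^{q-1}G\{\rho(t)\}J(t),$$
*where $J\ge0$ is nonincreasing and*
$$\rho_i(t)=\sqrt{1-m_i^2}\;\frac{\sinh(m_i\theta_it/\nu_i)}{m_i}$$
*is the residual (A.1) at $\hat m$.*

*Proof.* For scalars $x,m\in(-1,1)$ define
$$\zeta(x,m)=\int_m^x\frac{dy}{d^2(y,m)}=\frac1{2m}\log\frac{1-m^2}{d^2(x,m)},\qquad \Psi(x,m)=\int_m^x\zeta(x,z)\,dz.$$
The function $\Psi$ extends continuously to $|m|\le1$, and $\Psi_m=-\zeta$.

Let $\hat m$ minimize $\sum\nu_i\Psi(x_i,m_i)$ over $L_R\cap[-1,1]^N$. We have $m\zeta\to-\infty$ as $|m|\to1$, so shrinking a boundary point slightly towards $0$ lowers the criterion. Thus $\hat m$ is interior, and
$$\hat\xi=\big(\nu_i\zeta(x_i,\hat m_i)\big)_i\in L_R^\perp.$$

For fixed $m$, write $x=x(m,\zeta)$ for the inverse function, so that $x_\zeta=d^2(x,m)$. For $m'\in[-1,1]$ put $h(\zeta)=\Psi(x,m')-\Psi(x,m)$. Then $h(0)>0$ if $m'\ne m$, and
$$h'(\zeta)=-\int_m^{m'}\frac{d^2(x,m)}{d^2(x,z)}\,dz,\qquad h''(\zeta)=-x_\zeta\int_m^{m'}\frac{2(z-m)(1-mz)}{d^4(x,z)}\,dz\le0.$$
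This concavity is the nonnegative cross-curvature property of optimal transport; see Figalli *et al.* (2011).

For $m\in L_R\cap(-1,1)^N$, let $\Omega_m$ consist of those $\xi\in L_R^\perp$ for which the point $(x(m_i,\xi_i/\nu_i))_i$ lies in the open cube and has $m$ as a minimizer. Let $\xi\in\Omega_m$ and $0\le\lambda<1$. By the concavity, $m$ is the *unique* minimizer at the point corresponding to $\lambda\xi$. Hence $\Omega_m$ is star-shaped, and uniqueness can fail at no more than one point of each ray. The smooth map $(m,\xi)\mapsto x$ therefore takes $\{\xi\in\Omega_m\}$ onto the cube and is injective outside a null set.

Put $u=m\zeta$ in each cell. Then
$$d^2=(1-m^2)e^{-2u},\qquad \frac{x-m}{d^2}=\frac{e^{2u}-1}{2m},$$
and therefore
$$\rho=\sqrt{1-m^2}\,\frac{\sinh u}m,\qquad D:=\Psi_{mm}=\frac1{1-m^2}-\frac{e^{2u}-1-2u}{2m^2}. \tag{A.3}$$
The differential of the map is $\mathrm dx_i=(d_i^2/\nu_i)(\nu_iD_i\,\mathrm dm_i+\mathrm d\xi_i)$. Its Jacobian is $\det\mathcal D\,\prod_i d_i^2/\nu_i$, where $\mathcal D$ is the quadratic form $\operatorname{diag}(\nu_iD_i)$ restricted to $L_R$. By (A.1),
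$$G(x)\prod_id_i^2=G(\rho)\prod_id_i^{\nu_i}=G(\rho)\,e^{-\langle m,\xi\rangle}\prod_i(1-m_i^2)^{\nu_i/2}.$$
The exponential equals one, because $m\perp\xi$. So, given $\hat m=m$, the density of $\hat\xi$ is proportional to $G(\rho)\det\mathcal D$ on $\Omega_m$.

On $\Omega_m$ the form $\mathcal D$ is positive semidefinite, being the Hessian at a minimum. By (A.3), each $D_i$ is nonincreasing along every ray. Hence $J(t)=\det\mathcal D\cdot\mathbf 1\{t\theta\in\Omega_m\}$ is nonincreasing. Polar coordinates finish the proof. ∎

### A.3 Proofs of Theorems 2 and 3

Both proofs compare densities along rays, in the manner of the volume comparison of Heintze and Karcher (1978). We condition as in Lemma 1.

*Proof of Theorem 2.* Put $z(t)^2=-2\log G\{\rho(t)\}$, so that $\widetilde\Lambda\le z(|\hat\xi|)^2$. Where it is finite, $z^2=\sum_{j\ge1}c_jt^{2j}$ with $c_j\ge0$ and $c_1>0$. Thus $z$ is the Euclidean norm of the nonnegative convex functions $\sqrt{c_j}\,t^j$. It is therefore increasing and convex, and its inverse $t(z)$ is concave with $t(0)=0$.

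The conditional density of $z$ is proportional to
$$z^{q-1}e^{-z^2/2}\times\{t(z)/z\}^{q-1}\,t'(z)\,J\{t(z)\}.$$
The factor after the multiplication sign is nonincreasing, so $z^2\le_{st}\chi_q^2$. The last assertion follows from $\Lambda\le n_*\widetilde\Lambda/(n_*-3)$. ∎

*Proof of Theorem 3.* Let $t_0=|\hat\xi|$. The conditional upper tail probability at $t_0$ is uniformly distributed. Each $|\rho_i(t)|/t$ is nondecreasing. Hence $G\{\rho(t)\}J(t)$ is at least $G\{t\rho(t_0)/t_0\}J(t_0)$ for $t<t_0$, and at most this quantity for $t>t_0$. The tail probability is therefore at most $\pi\{\rho(t_0)\}\le\hat\pi$. This proves $\Pr(\hat\pi\le\alpha)\le\alpha$.

For equality, use (A.2). Since $G(t\rho)$ is nonincreasing in $t$, we have $\pi(\rho)\le1-\max_i|\rho_i|^q$. This bound tends to zero as $|m_{\mathcal B^c}|\to\infty$, uniformly in $\delta$. For bounded $m_{\mathcal B^c}$, we have $\rho_{\mathcal B}\to x_{\mathcal B}$ uniformly as $\delta\to0$.

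Moreover $\pi(x_{\mathcal B},\rho_{\mathcal B^c})\le\pi(x_{\mathcal B},0)$, because the extra factors in the integrand are nonincreasing in $t$. By continuity of $\pi$ away from zero, $\limsup_{\delta\to0}\hat\pi\le\pi(x_{\mathcal B},0)$. The right side is uniformly distributed, as polar coordinates in $\mathbb R^{\mathcal B}$ show. ∎

### A.4 An approximate size-bias identity

From now on, $C$ denotes absolute constants and $n_*$ exceeds a sufficiently large absolute constant.

The variable $-\log\operatorname{Beta}(a,b)$ is infinitely divisible, without drift, with Lévy density $e^{-ay}(1-e^{-by})/\{y(1-e^{-y})\}$. So $T_n$ has Lévy density $k_n(y)/y$, where
$$k_n(y)=e^{-\kappa y}\hat k(y),\qquad \hat k(y)=\frac1{1+e^{-\varepsilon y/2}},\qquad \varepsilon=\frac1n,\qquad\kappa=\frac{1-\varepsilon}2. \tag{A.4}$$
The function $k_n(y)$ decreases in $n$ and in $y$. It satisfies $|k_n'|\le C$ and $\frac12e^{-y/2}\le k_n(y)\le e^{-y/4}$.

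Put $X_i=\sqrt{n_i}\,x_i$ and $\tau_i=1-\varepsilon_iX_i^2$. Let $P$ be any orthogonal projection of rank $q$, and set
$$Q=I-P,\quad p_i=P_{ii},\quad\bar p_i=1-p_i,\quad r=PX,\quad m=QX.$$
Define $\ell(X,r)=n\log(1+\varepsilon r^2/\tau)$ in each cell, and
$$S=\sum_i\ell(X_i,r_i),\qquad K=\sum_ip_ik_{n_i},\qquad\Delta=\sum_i\frac{p_i\bar p_i}{n_i}.$$
For a bounded continuous $f$ on $[0,\infty)$, put
$$\mathcal Af(s)=sf(s)-\int_0^\infty K(y)f(s+y)\,dy,\qquad f_j(s)=Ef(s+\chi^2_{2j}).$$
Thus $f_0=f$ and $2f_{j+1}'=f_{j+1}-f_j$.

**Proposition 2.** *For every such $f$,*
$$\Big|E\,\mathcal Af(S)+\frac\Delta2\,Ef_2(S)\Big|\le C\,\|f\|_\infty\,\frac{\Delta}{n_*}.$$

*Proof.* Assume $\|f\|_\infty\le1$.

**Step 1: notation and moment bounds.** Consider scalar variables $(X,r,p,\varepsilon,y)$ with $0\le p\le1$, $0\le\varepsilon\le1/2$, $y\ge0$ and $\tau=1-\varepsilon X^2>0$. Write $m=X-r$. Call a smooth function of these variables *tame* if it, and each of its partial derivatives, has a bound of the form
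$$C(1+|X|+|r|+y)^C\,\tau^{-C}e^{C\varepsilon y}.$$
A *local expression* is a function
$$\phi\, f(s)+\int_0^\infty e^{-y/2}\psi(y)f(s+y)\,dy,$$
where $\phi,\psi$ are tame and do not depend on $f$, and $\phi$ does not depend on $y$. It is *regular* if $\phi=0$. Integration by parts in $y$ shows that the $s$-derivative of a regular expression is a local expression.

A subscript $i$ denotes evaluation at $(X_i,r_i,p_i,\varepsilon_i)$ and $s=S$. Only finitely many fixed tame functions and derivatives will occur. So for large $n_*$ all integrals converge, and the boundary terms at $\tau_i=0$ vanish.

The $X_i$ are independent and symmetric, and their even moments are at most those of $N(0,1)$. Hence $X_i$, $r_i/\sqrt{p_i}$ and $m_i/\sqrt{\bar p_i}$ have bounded moments of each fixed order. The same holds for $\tau_i^{-1}$ when $n_*$ is large.

The negative log-density of $X_i$ has second derivative at least $1-3\varepsilon_i\ge1/2$. The inequality of Brascamp and Lieb (1976) therefore gives
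$$\operatorname{Var}Z\le2E|\nabla Z|^2 \tag{A.5}$$
for smooth functions $Z$ of $X$. If $\phi$ is tame and odd in $(X,r)$, it follows that
$$E\Big(\sum_iu_i\varepsilon_i\phi_i\Big)^2\le Ce^{y/4}\sum_iu_i^2\varepsilon_i^2\qquad(u\in\mathbb R^N). \tag{A.6}$$
Indeed, the sum has mean zero, and its gradient is $(u_i\varepsilon_i\phi_{X,i})_i+P(u_i\varepsilon_i\phi_{r,i})_i$.

Since $Qr=0$, we have, in vector notation,
$$\nabla S=\ell_X+\ell_r-Q\eta=2r+\ell_X+P\eta, \tag{A.7}$$
where
$$\ell_X=\frac{2\varepsilon Xr^2}{\tau(\tau+\varepsilon r^2)},\qquad\eta=\ell_r-2r=\frac{2\varepsilon rm(X+r)}{\tau+\varepsilon r^2}.$$

**Step 2: a vector field that is exact at $p=0$ and $p=1$.** Put $t=t(X)=-n\log\tau$, so that $\tau\partial_X=2X\partial_t$ on functions of $t$. Define
$$\gamma(X,y)=\int_0^X\hat k\{y+t(X)-t(z)\}\frac{dz}{1-\varepsilon z^2}.$$
Then $\tau\gamma_X-2X\gamma_y=\hat k(y)$. Also $2X\gamma(X,0)=t$. To see this, substitute $X=\sqrt n\tanh\theta$ and use
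$$\int_0^\theta\frac{d\theta'}{\cosh\theta+\cosh\theta'}=\frac{\log\cosh\theta}{\sinh\theta}.$$
Set
$$g=\int_0^\infty k_n(y)f(s+y)\,dy,\qquad V=\frac1X\int_0^\infty e^{-\kappa y}\gamma(X,y)f(s+y)\,dy.$$
The two properties of $\gamma$ give
$$(\tau\partial_X-2\kappa X+2X\partial_s)(XV)=g-tf. \tag{A.8}$$

Substitute $z=\lambda X$ in $\gamma$, so that $1-\varepsilon z^2=1-\lambda^2+\lambda^2e^{-\varepsilon t}$. This shows that the kernel of $V$ is $e^{-y/2}$ times a smooth function of $(\varepsilon t,\varepsilon y)$ whose derivatives grow at most exponentially. Thus $V=V(t;s)$ is regular.

Next put
$$F=-f-V_t+\kappa V-(1+\tau)V_s+\tfrac12f_1,\qquad U(t;s)=\int_0^\infty e^{-\kappa z}F(t+z;s+z)\,dz.$$
Then $U_t+U_s-\kappa U=-F$. If $F$ has coefficients $\phi(t)$ and $\psi(t,y)$, then $U$ is regular, with the tame coefficient
$$e^{\varepsilon y/2}\phi(t+y)+\int_0^ye^{\varepsilon z/2}\psi(t+z,y-z)\,dz.$$
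Expansion in $\varepsilon$ gives, up to terms of order $\varepsilon^2$,
$$g=f_1+\tfrac32\varepsilon f_2,\quad V=f_1+\tfrac\varepsilon2(X^2f_1+3f_2),\quad U=\varepsilon\{(1+\tfrac12X^2)f_2-\tfrac12f_3\}. \tag{A.9}$$

Define the local expressions
$$v=r\Big(pV+\frac{\bar p\,f_1}{2\kappa}\Big)+pmU,\qquad \omega=\tau v_s-rf_1',$$
$$H=\ell f-pg+\tau(v_X+pv_r)-2\kappa Xv+\tau(\ell_X+\ell_r)v_s+mrf_1.$$
Integration by parts against the density of $X_i$ gives $E(\tau_i\partial_iv_i-2\kappa_iX_iv_i)=0$, where $\partial_i$ is the total derivative in $X_i$. Sum over $i$, and use (A.7), $\langle m,r\rangle=0$ and $Qr=0$. The result is
$$E\,\mathcal Af(S)=\sum_iEH_i-E\langle Q\omega,\eta\rangle. \tag{A.10}$$

Note that $\tau(\ell_X+\ell_r)=2r\{1+\varepsilon mr/(\tau+\varepsilon r^2)\}$. The expression $H$ has three properties.

(a) At $\varepsilon=0$, $H=r^2(f-f_1+2f_1')=0$.

(b) At $p=0$, $H=\ell f-r^2f_1+\tau(\ell_X+\ell_r)rf_1'/(2\kappa)$. This vanishes to second order at $r=0$.

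(c) At $p=1$ and fixed $X$, $H$ vanishes to second order at $m=0$. Its value there is zero by (A.8). Its $m$-derivative there is $2X(F+U_t+U_s-\kappa U)=0$.

By (a) and Taylor's formula, $H=\varepsilon H^{(1)}+\varepsilon^2H^{(2)}$, where $H^{(1)}=\partial_\varepsilon H|_{\varepsilon=0}$. Both terms are local expressions that inherit the vanishing in (b) and (c). Therefore
$$|H^{(2)}|\le C\min(p+r^2,\ \bar p+m^2)\,(1+|X|+|r|)^C\tau^{-C}.$$
Hölder's inequality now gives
$$E|H^{(2)}_i|\le Cp_i\bar p_i. \tag{A.11}$$

**Step 3: the last term of (A.10).** The formula for $\eta$ gives $E|\eta|^2\le C\sum\varepsilon_i^2p_i\bar p_i$.

The expression $\omega$ is odd in $(X,r)$. It vanishes at $\varepsilon=0$, and also at $p=r=0$. Hence $E\omega_i^2\le C\varepsilon_i^2p_i$. Write $\omega=\omega'+\omega''$, where $\omega'$ keeps the coordinates with $p_i\le1/2$. Then
$$E|Q\omega'|^2\le E|\omega'|^2\le C\sum\varepsilon_i^2p_i\bar p_i.$$

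Write the coefficient vectors of $\omega''$ as $\varepsilon\phi$ and $\varepsilon\psi(y)$. The factors $f(S)$ and $f(S+y)$ are common to all coordinates, so
$$|Q\omega''|\le|Q(\varepsilon\phi)|+\int_0^\infty e^{-y/2}\,|Q\{\varepsilon\psi(y)\}|\,dy.$$
Apply (A.6) to each row of $Q$, restricted to the coordinates with $p_i>1/2$, and use $\sum_lQ_{li}^2=\bar p_i$. With Minkowski's inequality, this gives $E|Q\omega''|^2\le C\sum\varepsilon_i^2p_i\bar p_i$. By Cauchy–Schwarz,
$$|E\langle Q\omega,\eta\rangle|\le C\Delta/n_*. \tag{A.12}$$

**Step 4: the leading term.** Substituting (A.9) in $H$ gives
$$\begin{aligned}H^{(1)}={}&\tfrac12r^2(\bar pX^2+m^2-2\bar p)\,f_0\\&+\{p\bar p(1-rm)+(1-\tfrac p2)(\bar pr^2-pm^2)+mr(r^2-pX^2)\}\,f_1\\&+\tfrac p2\{(\bar p-m^2)X^2-\bar p\}\,f_2-\tfrac p2(\bar p-m^2)\,f_3.\end{aligned} \tag{A.13}$$
If $p_i=0$ then $r_i=0$, and if $p_i=1$ then $m_i=0$. In both cases $H_i^{(1)}=0$.

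Otherwise put $\tilde r=r_i/\sqrt{p_i}=\langle u,X\rangle$ and $\tilde m=m_i/\sqrt{\bar p_i}=\langle u',X\rangle$. Here $u$ and $u'$ are unit vectors in the ranges of $P$ and $Q$. By (A.6) and (A.7), both $\partial_uS-2\tilde r$ and $\partial_{u'}S$ have $L^2$ norm at most $C/n_*$.

The derivative of the negative log-density of $X_l$ is $X_l+\varepsilon_lX_l(X_l^2-3)/\tau_l$. By (A.6), the second term contributes at most $C/n_*$ in $L^2$ along any unit vector. Integrating $\tilde r^a\tilde m^bf_j(S)$ by parts along $u$ and along $u'$ therefore gives, for $j\ge1$ and $0\le a,b\le4$,
$$E[\tilde r^{a+1}\tilde m^bf_{j-1}(S)]=aE[\tilde r^{a-1}\tilde m^bf_j(S)]+O(1/n_*),$$
$$E[\tilde r^{a}\tilde m^{b+1}f_{j}(S)]=bE[\tilde r^{a}\tilde m^{b-1}f_j(S)]+O(1/n_*).$$
Write $E_j=Ef_j(S)$. Iterating these relations, for $a+j\ge1$ we obtain
$$E[\tilde r^a\tilde m^bf_j(S)]=O(1/n_*)+\begin{cases}(a-1)!!\,(b-1)!!\,E_{j+a/2},&a,b\text{ even},\\0,&\text{otherwise}.\end{cases}$$

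Now put $X=r+m$ in (A.13) and express the result in $\tilde r$ and $\tilde m$. Every coefficient is $O(p\bar p)$, and every monomial multiplying $f_0$ contains $\tilde r^2$. Up to $O(p\bar p/n_*)$, the four terms of (A.13) have expectations equal to $p\bar p$ times
$$\tfrac32pE_2-\tfrac12pE_1,\qquad\tfrac12pE_1+(1-\tfrac52p)E_2,\qquad-(\bar p+\tfrac12)E_2,\qquad0.$$
These add up to $-E_2/2$. Thus
$$EH_i^{(1)}=-\tfrac12p_i\bar p_iE_2+O(p_i\bar p_i/n_*).$$
Together with (A.10)–(A.12), this proves the proposition. ∎

### A.5 Solving the Stein equation

Let $T$ be infinitely divisible, without drift, with Lévy density $K(y)/y$. Its mean is $M_1=\int K$, and its variance is $M_2=\int yK(y)\,dy\le16q$. Also $T\ge_{st}\chi^2_q$.

The solution below is the semigroup solution for self-decomposable laws of Arras and Houdré (2019). We need bounds on it with the correct dependence on $q$.

**Lemma 2.** *Suppose $\Pr(T>c)\le1/2$ and $c_1>c$. Let $h$ be smooth and nondecreasing, equal to $0$ below $c$ and to $1$ above $c_1$. There is a continuous $f$ with $\mathcal Af=h-Eh(T)$ such that*
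$$0\le f\le\frac C{\sqrt q},\qquad f(s)\ge\frac1{2(s-M_1+2\sqrt{M_2})}\quad(s\ge c_1).$$

*Proof.* For $0<u<1$, let $W_u$ be compound Poisson with Lévy density $\{K(y)-K(y/u)\}/y$. By Frullani's integral, its total jump rate is $(q/2)\log(1/u)$. It has an atom $u^{q/2}$ at zero and a density $w_u$ on $(0,\infty)$. Put
$$f(s)=\int_0^1Eh'(us+W_u)\,du\ \ge0.$$

To verify the equation, let $\Theta(\theta)=\int(e^{i\theta y}-1)K(y)\,dy/y$. For $h(s)=e^{i\theta s}$ we have
$$\varphi(u):=Eh(us+W_u)=\exp\{i\theta us+\Theta(\theta)-\Theta(u\theta)\},$$
and hence $\mathcal Af=\int_0^1\varphi'(u)\,du=h(s)-Eh(T)$. Fourier inversion of $h'$ gives the equation for the stated $h$.

*Upper bound.* Since $|K'|\le Cq$, each jump of $W_u$ has density at most $C/u$. A sum of $j$ independent variables with densities at most $M$ has density at most $\sqrt2M/\sqrt j$ (Bobkov and Chistyakov, 2014). Averaging over the Poisson number of jumps gives
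$$w_u\le Cu^{-1}\{q(1-u)\}^{-1/2}. \tag{A.14}$$

For $u\le1/2$, the variable $W_u$ is distributed as $W_{1/2}$ plus an independent variable. It therefore gives mass at most $C/\sqrt q$ to every unit interval. The size-bias identity for compound Poisson laws and $K(y)\le qe^{-y/4}$ then give
$$z\,w_u(z)\le E[K(z-W_u);\,W_u<z]\le C\sqrt q\qquad(u\le1/2). \tag{A.15}$$

Since $T\ge_{st}\chi_q^2$, we have $c\ge q/C$. The atom contributes at most $1/c$ to $f$. The remaining part of $f$ is an average over $c'\in[c,c_1]$ of
$$\int_0^{u_0}w_u(c'-us)\,du,\qquad u_0=\min(1,c'/s).$$
For $u\le u_0/2$ we have $c'-us\ge c'/2$, and we use (A.15). For $u_0/2<u<u_0$ we use (A.14). Both parts are at most $C/\sqrt q$.

*Lower bound.* Cantelli's inequality gives $c\ge M_1-\sqrt{M_2}$. Put $s_0=M_1-2\sqrt{M_2}$ and $\underline f(s)=1/\{2(s-s_0)\}$. For $s\ge c_1$,
$$\mathcal A\underline f(s)\le\frac12\Big\{\frac{s-M_1}{s-s_0}+\frac{M_2}{(s-s_0)^2}\Big\}\le\frac12\le\mathcal Af(s).$$
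So the bounded function $z=(\underline f-f)_+$ satisfies $s\,z(s)\le\int K(y)z(s+y)\,dy$ on $[c_1,\infty)$. Taking suprema shows that $z=0$ beyond $\max(c_1,2M_1)$. Also $z(s)\le(q/c)\int_s^\infty z$. Gronwall's inequality gives $z=0$ on $[c_1,\infty)$. ∎

### A.6 Proof of Theorem 1

Condition on $R$. Let $Q$ be the orthogonal projection on the subspace $\{(n_i\mu_i/R_i)_i:\mu\in L\}$, and let $P=I-Q$. Evaluating the likelihood criterion at the mean vector corresponding to $QX$, and using (A.1), gives $\Lambda\le S$.

We first compare $T$ with $T^*$. A set $\mathcal B$ is a basis exactly when the columns of $P$ indexed by $\mathcal B$ form a basis of its range. Let $A=\{i:n_i\le z\}$ for any $z$. The columns indexed by $\mathcal B^*\cap A$ span those indexed by $A$, since otherwise an exchange would lower $\sum_{\mathcal B^*}n_i$. Hence
$$\sum_{i\in A}p_i\le\operatorname{rank}P_{AA}=|\mathcal B^*\cap A|,$$
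with equality when $A$ contains all cells. Since $k_n$ decreases in $n$, summation by parts gives $K\le\sum_{\mathcal B^*}k_{n_i}$. Thus $T\le_{st}T^*$, and $\Pr(T>c)\le\alpha$ for $c=c^*_\alpha$.

Suppose that $\Pr(S>c)>\alpha$. Choose $c_1>c$ with $\Pr(S>c_1)>\alpha$, and take $h$ and $f$ from Lemma 2. Then
$$E\,\mathcal Af(S)=Eh(S)-Eh(T)>0. \tag{A.16}$$

Proposition 2, applied to the constant function $1$, gives $ES\le M_1$. Inequality (A.5) and formula (A.7) give $\operatorname{Var}S\le C\sum p_i=Cq$. By Chebyshev's inequality,
$$\Pr\big(c_1<S\le M_1+C\sqrt{q/\alpha}\big)\ge\alpha/2.$$
On this event, Lemma 2 and Jensen's inequality give
$$f_2(S)\ge\underline f(S+4)\ge C^{-1}\sqrt{\alpha/q}.$$
Since $f\ge0$, it follows that $Ef_2(S)\ge\alpha^{3/2}/(C\sqrt q)$. Proposition 2 and $\|f\|_\infty\le C/\sqrt q$ now yield
$$E\,\mathcal Af(S)\le\frac\Delta{\sqrt q}\Big(-\frac{\alpha^{3/2}}C+\frac C{n_*}\Big).$$
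The right side is nonpositive when $n_*\ge C_0\alpha^{-3/2}$ with $C_0$ large enough. This contradicts (A.16).

Therefore $\Pr(\Lambda>c_\alpha^*\mid R)\le\alpha$ for every $R$. Averaging over $R$ and applying Proposition 1 completes the proof. ∎
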